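# The rate of containment and sharp Hölder stability of minimal points of Brownian paths

Claude

*Autonomous unpublished manuscript*

## Preface

Let $\mathcal K\subset\mathbb R^m$, $m\ge2$, be a closed convex pointed cone with nonempty interior. We consider the problem

$$\begin{array}{l}\mathcal K-\min\ f(t)\\ \text{subject to } t\in[0,1],\end{array}\qquad (P_f)$$

where $f:[0,1]\to\mathbb R^m$ is continuous. With $A=f([0,1])$, its **minimal point set** is $\mathrm{Min}(A|\mathcal K)=\{y\in A\mid A\cap(y-\mathcal K)=\{y\}\}$. Its **solution set** is $S(f)=f^{-1}(\mathrm{Min}(A|\mathcal K))$.

Both sets may jump under small perturbations of $f$. Bednarczuk [4, 5] showed that the **containment property** $(CP)$ yields upper Hausdorff continuity of minimal points. She also derived upper Hölder continuity from an assumed growth of the **rate of containment** [6]. In [4], the property is verified for certain convex and polyhedral sets. This leaves open how a typical nonconvex problem behaves. We ask whether a random problem has the containment property, and at what rate.

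We answer this for Wiener measure, the classical model of average-case global optimization [14]. Let $\alpha\in(0,1)$ be the exit exponent of Brownian motion from the complement of $-\mathcal K$, and put $D=2-2\alpha$. Then $D$ is the box dimension of the minimal point set. We prove that the following hold almost surely, with each exponent exact up to $o(1)$.

- $(CP)$ holds, at the rate $\varepsilon^{1+D}$.
- The Hölder exponent of the minimal point set under perturbations is $1/(1+D)$.
- The Hölder exponent of the solution set is $2/(1+D)$.
- Minimal points computed on a uniform grid of mesh $1/n$, $n$ a power of two, have Hausdorff error $n^{-1/(2+2D)}$.

For two independent criteria and $\mathcal K=\mathbb R^2_+$, the four exponents are $5/3$, $3/5$, $6/5$ and $3/10$. We also show that adding Brownian noise to any continuous objective produces $(CP)$ almost surely.

The formula has a simple origin. At scale $\eta$ the minimal point set has about $\eta^{-D}$ parts. Each is within $\rho$ of a tie with a neighbour with probability about $\rho/\eta$. So ties first appear when $\rho\approx\eta^{1+D}$. The main work is to show that they appear almost surely at all small scales, although minimality depends on the whole path.

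Minimal points of a Brownian path are cone points of a prescribed direction. Evans [10] computed the dimension of cone points in the plane, and Alexander and Eldan [1] studied their existence in higher dimensions. We claim no novelty for the value of $D$. For a single criterion the grid error is of order $n^{-1/2}$ [2, 14]. Hausdorff bounds for discretized Pareto sets are known for convex quadratic problems with two criteria [13]. We know of no earlier determination of the rate of containment, or of the stability exponents, for Brownian objectives. Our exclusion of ties resembles the winner and loser gap estimates of Beier and Vöcking [7]. Comparison with a branching process was used for the Brownian frontier in [8].

Section 1 reduces stability to the absence of ties. Section 2 states the theorems and proves the stability estimates. Sections 3 and 4 prove that these estimates are sharp. Section 5 treats multiobjective problems with drift and correlated criteria.

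## 1 Containment property and its rate

Fix $e\in\mathrm{int}\,\mathcal K$. We use the scalarizing function of [11] and the associated norm,

$$\varphi(y)=\min\{t\mid te-y\in\mathcal K\},\qquad \|y\|=\max\{\varphi(y),\varphi(-y)\}.$$

The function $\varphi$ is sublinear and 1-Lipschitz, and $\varphi(y+te)=\varphi(y)+t$. Moreover, $-\mathcal K=\{\varphi\le0\}$ and $-\mathrm{int}\,\mathcal K=\{\varphi<0\}$. The exponents below do not depend on the choice of norm. We write $d_H$ for the Hausdorff distance and $\mathrm{Min}\,A$ for $\mathrm{Min}(A|\mathcal K)$.

Let $A$ be nonempty and compact. It has the domination property $A\subset\mathrm{Min}\,A+\mathcal K$. Hence, for $y\in A$,

$$\mu_A(y)=-\min_{a\in A}\varphi(a-y)$$

is the radius of the largest ball about $y$ contained in $\mathrm{Min}\,A+\mathcal K$. The minimum is attained at a minimal point.

**Definition 1.1** ([5, 6]) The **rate of containment** of $A$ is

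$$\delta_A(\varepsilon)=\inf\{\mu_A(y)\mid y\in A,\ \mathrm{dist}(y,\mathrm{Min}\,A)\ge\varepsilon\}.$$

The set $A$ has the **containment property** $(CP)$ if $\delta_A(\varepsilon)>0$ for all $\varepsilon>0$.

For $A=f([0,1])$ we measure stability by

$$\begin{aligned}\omega_{\rm Min}(\rho)&=\sup\{d_H(\mathrm{Min}\,A',\mathrm{Min}\,A)\mid A'\text{ compact},\ d_H(A',A)\le\rho\},\\ \omega_S(\rho)&=\sup\{d_H(S(g),S(f))\mid g\text{ continuous},\ \|g-f\|_\infty\le\rho\}.\end{aligned}$$

For $N\ge4$ and $0\le j<N$, put $t_j=j/N$, $I_j=[t_j,t_{j+1}]$ and $I_j^*=(t_{j-1},t_{j+2})\cap[0,1]$. Define

$$Z_j(f)=\max_{t\in I_j}\ \min_{s\in[0,1]\setminus I_j^*}\varphi(f(s)-f(t)),\qquad w_N(f)=\max_j\operatorname{diam}f(I_j^*).$$

A value of $Z_j$ near zero signals a tie between $f(I_j)$ and the rest of the path.

**Proposition 1.1** *Let $\rho>0$ and suppose that $|Z_j(f)|>2\rho$ for all $j$. Then*

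$$\delta_A(\varepsilon)\ge2\rho\ \text{ for }\varepsilon>w_N(f),\qquad \omega_{\rm Min}(\rho)\le w_N(f)+\rho,\qquad \omega_S(\rho)\le2/N.$$

**Proof.** Let $A'$ be compact with $d_H(A',A)\le\rho$.

Suppose that $Z_j<-2\rho$, and let $y'\in A'$ be within $\rho$ of $f(t)$, $t\in I_j$. Choose $s$ with $\varphi(f(s)-f(t))<-2\rho$, and $a'\in A'$ within $\rho$ of $f(s)$. Then $\varphi(a'-y')<0$. Thus no minimal point of $A'$ is within $\rho$ of $f(I_j)$.

Suppose that $Z_j>2\rho$, and let $t$ attain the maximum. Choose $y'\in A'$ within $\rho$ of $f(t)$, then $a'\in\mathrm{Min}\,A'\cap(y'-\mathcal K)$, and then $f(s)$ within $\rho$ of $a'$. We have $\varphi(f(s)-f(t))\le2\rho$, so $s\in I_j^*$. Thus some minimal point of $A'$ is within $\rho$ of $f(I_j^*)$.

Now let $\|g-f\|_\infty\le\rho$. The same arguments show that $S(g)$ misses $I_j$ in the first case and meets $I_j^*$ in the second. This applies also to $g=f$, and the bounds on both moduli follow.

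Finally, if $t\in I_j$ and $\mathrm{dist}(f(t),\mathrm{Min}\,A)>w_N(f)$, then we are in the first case. Hence $\mu_A(f(t))>2\rho$. □

## 2 Hölder continuity of minimal points of Brownian paths

Let $B$ be a standard Brownian motion in $\mathbb R^m$. Let $\lambda_1$ be the first Dirichlet eigenvalue of the Laplacian on the spherical domain $S^{m-1}\setminus(-\mathcal K)$. Define $\alpha>0$ and $D$ by

$$\alpha(\alpha+m-2)=\lambda_1,\qquad D=2-2\alpha.$$

This domain is connected and regular, is not dense, and contains a closed hemisphere. Therefore $0<\lambda_1<m-1$ and $0<\alpha<1$.

By [9] and [3, Corollary 1], the exit time $T$ from the cone over this domain satisfies $t^{\alpha/2}\,\mathbb P_x(T>t)\to c(x)\in(0,\infty)$ for each $x$ in that cone. Taking $x=e$, we obtain

$$p(t):=\mathbb P\big(\varphi(B(s))>-1\text{ for }s\le t\big)\asymp(1+t)^{-\alpha/2}.\tag{1}$$

Below, $c$ and $C$ are positive constants that may change from line to line.

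**Theorem 2.1** *Let $m\ge2$, and let $\mathcal K$ be a closed convex pointed cone with nonempty interior. Put $f=B|_{[0,1]}$, $A=B([0,1])$ and $A_n=\{B(i/n)\mid0\le i\le n\}$. Almost surely,*

*(i) $(CP)$ holds for $A$, and $\delta_A(\varepsilon)=\varepsilon^{1+D+o(1)}$ as $\varepsilon\to0$,*

*(ii) $\omega_{\rm Min}(\rho)=\rho^{1/(1+D)+o(1)}$ as $\rho\to0$,*

*(iii) $\omega_S(\rho)=\rho^{2/(1+D)+o(1)}$ as $\rho\to0$,*

*(iv) $d_H(\mathrm{Min}\,A_n,\mathrm{Min}\,A)=n^{-1/(2+2D)+o(1)}$ as $n\to\infty$ along powers of two, and the upper bound holds along all integers.*

**Theorem 2.2** *Let $\mathcal K$ be as above, and let $f_0:[0,1]\to\mathbb R^m$ be any continuous function. Almost surely, for $f=f_0+B$, the set $f([0,1])$ has $(CP)$ and $\omega_S(\rho)\le\rho^{2/3-o(1)}$.*

We extend $B$ to negative times, so that all indices $j$ can be treated alike.

**Lemma 2.1** *Let $f_0$ be continuous. Let $V$ be an event determined by the increments of $B$ on $(-\infty,t_{j-1}]$ and on $[t_{j+2},\infty)$. Then*

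$$\mathbb P\big(V,\ |Z_j(f_0+B)|\le2\rho\big)\le C\rho\sqrt N\ \mathbb P(V).$$

**Proof.** Let $\psi$ equal $1$ on $I_j$, vanish outside $(t_{j-1},t_{j+2})$, and be linear on the two remaining intervals. With the Euclidean scalar product, put

$$\xi=\frac{\big\langle (B(t_j)-B(t_{j-1}))-(B(t_{j+2})-B(t_{j+1})),\,e\big\rangle}{2\langle e,e\rangle}.$$

This is a Gaussian variable of variance $c/N$. It is independent of the increments of $\tilde B=B-\xi\psi e$. Those increments determine both $V$ and $Z_j(f_0+\tilde B)$. Since $Z_j(f_0+B)=Z_j(f_0+\tilde B)-\xi$, the bound on the density of $\xi$ gives the result. □

**Proof of Theorem 2.2.** Take $\rho=N^{-3/2}(\log N)^{-2}$. By Lemma 2.1, the hypothesis of Proposition 1.1 fails with probability at most $C(\log N)^{-2}$. This is summable along $N=2^k$. Since $w_N(f)\to0$, the Borel–Cantelli lemma and Proposition 1.1 complete the proof. □

**Proof of the stability estimates in Theorem 2.1.** Let $N=2^k$, $\eta=N^{-1/2}$ and $L=\log N$. By Lévy's modulus of continuity, almost surely $w_N(B)\le L\eta$ for large $k$. Let $V_j$ be the event that

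$$\begin{aligned}\varphi(B(s)-B(t_{j-1}))&>-2L\eta&&\text{for }0\le s\le t_{j-1},\\ \varphi(B(s)-B(t_{j+2}))&>-2L\eta&&\text{for }t_{j+2}\le s\le1.\end{aligned}$$

If $w_N(B)\le L\eta$ and $Z_j(B)\ge-\eta$, then $V_j$ occurs. By time reversal, scaling and (1),

$$\sum_j\mathbb P(V_j)\le CL^{2\alpha}\sum_j(j+1)^{-\alpha/2}(N-j)^{-\alpha/2}\le CL^2\eta^{-D}.\tag{2}$$

Put $\rho_N=\eta^{1+D}L^{-4}$. Lemma 2.1 and (2) give

$$\sum_j\mathbb P\big(V_j,\ |Z_j(B)|\le2\rho_N\big)\le CL^{-2}.$$

Thus, almost surely, Proposition 1.1 applies for all large $k$. It yields

$$\delta_A(2L\eta)\ge2\rho_N,\qquad\omega_{\rm Min}(\rho_N)\le2L\eta,\qquad\omega_S(\rho_N)\le2\eta^2.$$

All three functions are nondecreasing. This proves $(CP)$, the lower bound in (i), and the upper bounds in (ii) and (iii). The upper bound in (iv) follows from that in (ii), because $d_H(A_n,A)\le n^{-1/2}\log n$ for large $n$. □

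## 3 Exposed intervals

In this section we find many time intervals on which the path can be changed independently without interference from the rest of the path.

For $N$ a power of two, put $X^N(u)=\sqrt N B(u/N)$, $0\le u\le N$, and $\mathcal F_N=\sigma(B(j/N)\mid0\le j\le N)$. The **pieces** of a path $X$ on $[0,N]$ are

$$x_j(t)=X(j+t)-X(j),\qquad 0\le t\le1,\quad 0\le j<N.$$

Let $\mathbb P_v$ be the law of the Brownian bridge from $0$ to $v$ in time $1$. Given $\mathcal F_N$, the pieces of $X^N$ are independent, with laws $\mathbb P_{x_j(1)}$.

Let $R\ge14$ be the constant supplied by Lemma 3.2 below, and put $\mathcal T=\{x\mid\|x\|_\infty\le R\}$.

**Definition 3.1** An index $j$ is **sheltered** for $X$ if

$$\varphi(X(u)-X(j))\ge-1\quad\text{for }u\in[0,N]\setminus(j,j+1).\tag{3}$$

It is **exposed** if, in addition, $j$ is even, $x_j\in\mathcal T$, $\|x_j(1)\|\le1$, and

$$\varphi(X(u)-X(j))\ge R\quad\text{for }u\in[0,N]\setminus(j-1,j+2).\tag{4}$$

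We denote by $\nu_N$ the number of exposed indices for $X^N$.

**Lemma 3.1** *Let $Y$ be a Borel function of a piece, with values in $[0,1]$, that vanishes outside $\mathcal T$. Suppose that $\mathbb E_vY\ge q$ whenever $\|v\|\le1$. Then, for $h>0$,*

$$\mathbb P\Big(\nu_N\ge h,\ \sum_{j\text{ sheltered}}Y(x_j)<qh/2\ \Big|\ \mathcal F_N\Big)\le e^{-qh/8}.$$

**Proof.** Call $j$ hidden if $j$ is even and $x_j\in\mathcal T$. Let $\mathcal G$ be generated by $\mathcal F_N$, the set of hidden indices, and all pieces that are not hidden. Given $\mathcal G$, the hidden pieces are independent, with laws $\mathbb P_{x_j(1)}(\cdot\mid\mathcal T)$.

Let $J$ be the set of hidden $j$ with $\|x_j(1)\|\le1$ for which (3) and (4) hold at all $u$ outside the hidden intervals $(i,i+1)$. Then $J$ is $\mathcal G$-measurable and contains every exposed index.

Every $j\in J$ is sheltered. Indeed, let $i\ne j$ be hidden and $u\in(i,i+1)$. Since $|i-j|\ge2$, inequality (4) holds at $i$, and so

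$$\varphi(X^N(u)-X^N(j))\ge\varphi(X^N(i)-X^N(j))-R\ge0.$$

Given $\mathcal G$, the variables $Y(x_j)$, $j\in J$, are independent and have means at least $q$. Chernoff's inequality on the event $\{|J|\ge h\}$ finishes the proof. □

Let $M\ge R^2$ be a power of two, and let $\lambda\ge1$. For a piece $x$, put $\tilde x(u)=\sqrt Mx(u/M)$, $0\le u\le M$. Let $Y_{M,\lambda}(x)$ be the number of indices $i$ that are exposed for $\tilde x$ and satisfy $\varphi(x(i/M))\le-\lambda-1$.

Suppose that (3) holds for $X^N$ with $-\lambda$ in place of $-1$. Let $i$ be counted by $Y_{M,\lambda}(x_j)$. By subadditivity,

$$\varphi(X^N(u)-X^N(j+i/M))\ge1\ge R/\sqrt M\quad\text{for }u\notin(j,j+1).$$

Consequently,

$$jM+i\ \text{ is exposed for }X^{NM}.\tag{5}$$

**Lemma 3.2** *The constant $R\ge14$ can be chosen so that the following holds. For each $\lambda\ge1$ there is $c_\lambda>0$ such that, for all large $M$ and all $\|v\|\le\lambda$,*

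$$\mathbb E_v\big[Y_{M,\lambda};\ \|x\|_\infty\le R+2(\lambda-1)\big]\ge c_\lambda M^{1-\alpha}.$$

**Proof.** *Step 1.* For $0<\eta\le1$, let $U_\eta$ be the set of paths $W$ on $[0,1/4]$ with $\varphi(W)>-\eta$ throughout and $\|W\|_\infty\le R_1$. We claim that, for a large enough $R_1$ independent of $\eta$, the Wiener measure of $U_\eta$ is at least $c\eta^\alpha$.

By (1), the first condition has probability at least $c\eta^\alpha$. If the second fails, then $\operatorname{diam}W([2^{-k-1},2^{-k}])>R_1/k^2$ for some $k\ge2$. By independence of increments and (1), the probability that the first holds and the second fails is at most

$$C\eta^\alpha\sum_{k\ge2}2^{k\alpha/2}\exp(-cR_1^22^kk^{-4}).$$

The sum tends to $0$ as $R_1\to\infty$, which proves the claim. We fix such an $R_1$, and put $R=3R_1+14$ and $H=R_1+\lambda+5$.

*Step 2.* Constants may now depend on $\lambda$. Fix an even $i\in[M/3,2M/3]$, and put

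$$t=i/M,\qquad\eta=M^{-1/2},\qquad a=(i-1)/M-1/4,\qquad b=(i+2)/M+1/4.$$

For large $M$ we have $[a,b]\subset[1/20,19/20]$. We impose two conditions on the increments of $x$ on $[a,b]$.

(a) For $u\in[i-1,i+2]$, we have $\|\tilde x(u)-\tilde x(i)-(R+2)\,\mathrm{dist}(u,[i,i+1])\,e\|\le1$.

(b) The forward increment path from $(i+2)/M$ and the backward increment path from $(i-1)/M$ both have the form $W(s)+4Hse$, $0\le s\le1/4$, with $W\in U_\eta$.

Under Wiener measure these requirements concern three independent sets of increments. Condition (a) has a fixed positive probability. Each half of (b) has probability at least $c\eta^\alpha$, since the Cameron–Martin density of the drift is bounded below on $U_\eta$. Under $\mathbb P_v$, the increments on $[a,b]$ have a density with respect to Wiener measure that is bounded below on bounded sets. Hence (a) and (b) hold with $\mathbb P_v$-probability at least $cM^{-\alpha}$.

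*Step 3.* We add one more condition.

(c) We have $\|x(t)+He\|\le1$, and on each of $[0,a]$ and $[b,1]$ the path stays within $1$ of its chord.

Given the increments on $[a,b]$, the vector $x(a)$ is Gaussian, with bounded mean and uniformly nondegenerate covariance. Given $x(a)$ as well, the two outer parts are independent bridges. Thus, on (a) and (b), condition (c) has conditional probability at least $c$.

Suppose that (a), (b) and (c) hold, and that $\sqrt M\ge R+3$. Then $\|x(a)\|,\|x(b)\|\le R_1+2$. Hence $\|x\|\le H-2$ outside $[a,b]$, while on $[a,b]$

$$\|x\|\le2H+R_1+2=R+2(\lambda-1).$$

Also $\varphi(x(t))\le1-H\le-\lambda-1$.

It remains to check that $i$ is exposed for $\tilde x$. Condition (a) gives everything required on $(i-1,i+2)$. For $i+2\le u\le bM$,

$$\varphi(\tilde x(u)-\tilde x(i))\ge\varphi(\tilde x(u)-\tilde x(i+2))-\varphi(\tilde x(i)-\tilde x(i+2))\ge-1+(R+1).$$

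The same argument works for $aM\le u\le i-1$. For $s\notin[a,b]$ we have $\varphi(x(s)-x(t))\ge(H-1)-(H-2)\ge R/\sqrt M$. So $i$ is exposed, and summing over $i$ gives the result. □

**Proposition 3.1** *For each $\gamma\in(0,D/2)$ there is a power of two $M$ such that, almost surely, $\nu_N\ge N^{D/2-\gamma}$ for all large $N$ of the form $M^k$.*

**Proof.** Choose $M$ large enough for Lemma 3.2 with $\lambda=1$, and such that $\kappa:=c_1M^{1-\alpha}/2>M^{D/2-\gamma}$. It suffices to show that the event

$$\mathcal E=\{\liminf_k\kappa^{-k}\nu_{M^k}>0\}$$

has probability one. Throughout, $N$ and $N'$ are powers of $M$.

*Growth.* Apply Lemma 3.1 to $Y=M^{-1}Y_{M,1}\mathbf 1_{\mathcal T}$, with $q=c_1M^{-\alpha}$. By (5),

$$\mathbb P(\nu_N\ge h,\ \nu_{NM}<\kappa h\mid\mathcal F_N)\le e^{-qh/8}.$$

Iterating, we get for $N'\ge N$

$$\mathbb P(\nu_{N'}\ge h,\ \mathcal E^c\mid\mathcal F_N)\le\vartheta(h):=\sum_{k\ge0}e^{-q\kappa^kh/8}.\tag{6}$$

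The function $\vartheta$ decays exponentially.

*A starting interval.* Take a linear functional $\ell\ge0$ on $\mathcal K$ with $\ell(e)=1$. Then $\ell\le\varphi$. Write $X=X^N$, and let $j$ minimize $\ell(X(i))$ over the integers $0\le i<N$. This index is $\mathcal F_N$-measurable. Call $i$ low if $\min_{[i,i+1]}\ell(X)\le\ell(X(j))$, and put $d_i=\operatorname{diam}X([i,i+1])$.

If $i$ is low, then the increments of the random walk $(\ell(X(k)))_{0\le k<N}$, backward from $i$ and forward from $i+1$, stay at or above $-d_i$. These two walks are independent of each other and of $d_i$. A centred Gaussian walk stays at or above $-d$ for $n$ steps with probability at most $C(1+d)(n+1)^{-1/2}$; see [12, Section 5.1]. The sums $\sum_i(i+1)^{-1/2}(N-i)^{-1/2}$ are bounded. Therefore, uniformly in $N$,

$$\mathbb P(\text{some low }i\text{ has }d_i>\lambda)\le C\,\mathbb E[(1+d_0)^2;\,d_0>\lambda]=:\epsilon(\lambda),$$

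and $\epsilon(\lambda)\to0$ as $\lambda\to\infty$.

Both $j$ and the index of an interval containing the minimum of $\ell(X)$ are low. Hence the event

$$\mathcal A=\{\|x_j(1)\|\le\lambda,\ \ \varphi(X(u)-X(j))\ge-\lambda\text{ for }u\notin(j,j+1)\}$$

has probability at least $1-\epsilon(\lambda)$. By Markov's inequality, $Q_N=\{\mathbb P(\mathcal A\mid\mathcal F_N)\ge1/2\}$ has probability at least $1-2\epsilon(\lambda)$.

*Conclusion.* Fix $\lambda$. Let $M'$ be a large power of $M$, and put $h=c_\lambda (M')^{1-\alpha}/2$. Since $Y_{M',\lambda}\le M'$, Lemma 3.2 gives $\mathbb P_v(Y_{M',\lambda}\ge h)\ge h/M'$ for $\|v\|\le\lambda$. Given $\mathcal F_N$, the piece $x_j$ is independent of $\mathcal A$. By (5) and (6), on $Q_N$ we have

$$\mathbb P(\mathcal E\mid\mathcal F_N)\ge\frac h{2M'}-\vartheta(h).$$

The right side does not depend on $N$, and it is positive for large $M'$. By Lévy's zero–one law, $\mathbb P(\mathcal E\mid\mathcal F_N)\to\mathbf 1_{\mathcal E}$ almost surely. Thus

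$$\mathbb P(\mathcal E)\ge\mathbb P(Q_N\text{ infinitely often})\ge1-2\epsilon(\lambda).$$

Now let $\lambda\to\infty$. □

**Remark 3.1** These estimates identify $D$ as the box dimension of $\mathrm{Min}\,A$. If $I_j$ meets $S(B)$, then $Z_j\ge0$. So (2), Markov's inequality and the Borel–Cantelli lemma cover $\mathrm{Min}\,A$ by $L^4\eta^{-D}$ balls of radius $L\eta$, for all large dyadic $N$. Conversely, below each exposed point $X^N(j)$ there is a minimal point of the range of $X^N$, and by (4) its time lies in $(j-1,j+2)$. Again by (4), these points are $R$-separated when their indices differ by at least $4$. Proposition 3.1 now gives the matching lower bound.

## 4 Near ties and sharpness of the exponents

We now construct pieces with two dips, the first of which only just dominates the second.

Choose $k_0\in\partial\mathcal K$ with $\|k_0\|=1$, so that $\varphi(-k_0)=0$ and $\varphi(k_0)=1$. Put $y_0=k_0-4e$ and $\sigma=1/100$. For $\|v\|\le1$, let $g_v$ be the polygonal path with the following nodes.

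| $t$ | $0$ | $1/8$ | $1/4$ | $1/2$ | $5/8$ | $3/4$ | $1$ |
|---|---|---|---|---|---|---|---|
| $g_v(t)$ | $0$ | $-4e$ | $0$ | $k_0$ | $y_0$ | $k_0$ | $v$ |

Put $T_1=[0,1/4]$ and $T_2=[1/2,3/4]$. Let $\Theta$ be either $[0,1]$ or a grid $\Theta_l=\{i/l\mid0\le i\le l\}$, where $l\ge8$ is a power of two. For a piece $x$, define

$$\zeta^\Theta(y)=\min_{s\in T_1\cap\Theta}\varphi(x(s)-y),\qquad Z^\Theta(x)=\max_{t\in T_2\cap\Theta}\zeta^\Theta(x(t)).$$

We omit the superscript when $\Theta=[0,1]$. For $x=g_v$ and $t\in T_2$,

$$\zeta^\Theta(g_v(t))=-\|g_v(t)-y_0\|=-32\,|t-5/8|.\tag{7}$$

In particular, $Z^\Theta(g_v)=0$. Let $\mathcal U\subset\mathcal T$ be the set of pieces with $\|x(1)\|\le1$ and $\|x-g_{x(1)}\|_\infty\le4\sigma$.

**Lemma 4.1** *Let $x\in\mathcal U$. Let $F$ be a compact set on which $\varphi\ge-1$, and put $\Gamma=F\cup x(\Theta)$.*

*(i) If $Z^\Theta(x)<0$, then no point of $x(T_2\cap\Theta)$ is minimal in $\Gamma$, and $\mathrm{dist}(y_0,\mathrm{Min}\,\Gamma)\ge46\sigma$.*

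*(ii) If $Z^\Theta(x)>0$, then $\mathrm{dist}(y_0,\mathrm{Min}\,\Gamma)\le13\sigma$.*

*(iii) If $-r\le Z^\Theta(x)<0$ and $r\le\sigma$, then some $t\in T_2\cap\Theta$ satisfies $|t-5/8|\le\sigma$, $\|x(t)-y_0\|\le13\sigma$ and $\mu_\Gamma(x(t))\le r$.*

**Proof.** Put $F'=F\cup x([0,1]\setminus(T_1\cup T_2))$. We use three facts.

First, by (7), if $t\in T_2$ and $\zeta^\Theta(x(t))\ge-\sigma$, then $32|t-5/8|\le9\sigma$ and $\|x(t)-y_0\|\le13\sigma$.

Second, $\varphi\ge-1-4\sigma$ on $F'$, while $\varphi(y_0)=-3$. Hence $\varphi(a-y)\ge1$ whenever $a\in F'$ and $\|y-y_0\|\le13\sigma$.

Third, $\|y_0+\beta e\|=\max\{\beta-3,4-\beta\}\ge1/2$ for every real $\beta$. Hence $\mathrm{dist}(y_0,x(T_1))\ge46\sigma$.

In case (i), every point of $x(T_2\cap\Theta)$ lies in $x(T_1\cap\Theta)+\mathrm{int}\,\mathcal K$. The second and third facts then give the distance bound.

In cases (ii) and (iii), let $t$ attain $Z^\Theta(x)$ and put $y=x(t)$. The first fact applies to $t$.

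In case (ii), take $a\in\mathrm{Min}\,\Gamma\cap(y-\mathcal K)$. It belongs neither to $F'$ nor to $x(T_1\cap\Theta)$, so it belongs to $x(T_2\cap\Theta)$. Since $\zeta^\Theta(a)\ge\zeta^\Theta(y)>0$, the first fact gives $\|a-y_0\|\le13\sigma$.

In case (iii), every minimal point $a$ belongs to $F'\cup x(T_1\cap\Theta)$, by (i). Thus $\varphi(a-y)\ge-r$. □

Define

$$G_r=\{x\in\mathcal U\mid-r\le Z(x)<0\},\qquad G'_l=\{x\in\mathcal U\mid Z(x)Z^{\Theta_l}(x)<0\}.$$

**Lemma 4.2** *Uniformly for $\|v\|\le1$,*

*(i) $\mathbb P_v(G_r)\ge cr$ for $0<r\le\sigma$,*

*(ii) for each $\gamma>0$, $\mathbb P_v(G'_l)\ge c\,l^{-1/2-3\gamma}$ for all large $l$.*

**Proof.** Put $U=\{x\mid\|x-g_v\|_\infty\le\sigma\}$. The paths $g_v(t)-tv$ have bounded Cameron–Martin norm, so $\mathbb P_v(U)\ge c$. The same holds with $\sigma/2$ in place of $\sigma$. On $U$ we have $|Z^\Theta|\le2\sigma$.

Let $\psi$ vanish on $T_1$ and at $1$, equal $1$ on $T_2$, and be linear elsewhere. Then

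$$Z^\Theta(x+\xi\psi e)=Z^\Theta(x)-\xi.$$

For $|\xi|\le3\sigma$, the shift by $\xi\psi e$ maps $U$ into $\mathcal U$. Its Cameron–Martin density involves only the values at $1/4$, $1/2$, $3/4$ and $1$, and is bounded below on $U$. Hence, for every Borel set $G$,

$$\mathbb P_v(G)\ge c\,\mathbb P_v(x\in U,\ x+\xi\psi e\in G).$$

Integrating over $\xi\in[-3\sigma,3\sigma]$ gives (i). It also gives

$$\mathbb P_v(G'_l)\ge c\,\mathbb E_v\big[|Z-Z^{\Theta_l}|;\,U\big].\tag{8}$$

To prove (ii), condition on the restriction of $x$ to $T_1\cup\Theta_l$. With probability at least $c$, these values are within $\sigma/2$ of $g_v$ and all grid increments have norm at most $l^{-1/2}\log l$. We work on this event. The conditional probability of $U$ then tends to $1$ uniformly as $l\to\infty$. By (8), it suffices to show that $|Z-Z^{\Theta_l}|>l^{-1/2-3\gamma}$ with conditional probability at least $c$.

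Rescale time by $l$ and space by $\sqrt l$, and put $\varepsilon=l^{-3\gamma}$. The number $z=Z^{\Theta_l}$ and the function $\zeta$ are now fixed. The function $\zeta$ is 1-Lipschitz, and $\zeta(y-\xi e)=\zeta(y)+\xi$. We have $Z=\max_i Z^{(i)}$, where $Z^{(i)}$ is the maximum of $\zeta$ along the $i$-th grid interval of $T_2$. The paths on these intervals are independent bridges of duration $1$, with increments of norm at most $\log l$. Let $z_0$ be the largest value of $\zeta$ at their endpoints.

*Case 1: $z\le z_0+l^{-\gamma}$.* Put $\tau=l^{-\gamma}$. At time distance $\tau$ from an endpoint attaining $z_0$, the displacement of an adjacent bridge is Gaussian. It has mean $O(\tau\log l)$ and covariance $\tau(1-\tau)I$. With probability at least $c$, it lies within $\sqrt\tau$ of $-2\sqrt\tau e$. Then $Z\ge z_0+\sqrt\tau>z+\varepsilon$.

*Case 2: $z>z_0+l^{-\gamma}$.* Outside an event of probability $O(e^{-cl^\gamma})$, the $i$-th bridge moves by less than $l^{-\gamma}/2$ on each of $[0,\varepsilon]$ and $[1-\varepsilon,1]$. If also $Z^{(i)}\ge z-\varepsilon$, then this maximum is attained in $[\varepsilon,1-\varepsilon]$.

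Let $\chi$ vanish at $0$ and $1$, equal $1$ on $[\varepsilon,1-\varepsilon]$, and be linear elsewhere. Shifting such a bridge by $-3\varepsilon\chi e$ makes $Z^{(i)}>z+\varepsilon$. On these paths, the logarithm of the Cameron–Martin density of the shift is $O(l^{-\gamma})$. Therefore

$$\mathbb P(Z^{(i)}>z+\varepsilon)\ge\tfrac12\mathbb P(Z^{(i)}\ge z-\varepsilon)-O(e^{-cl^\gamma}).$$

If $\mathbb P(Z<z-\varepsilon)\ge1/2$, we are done. Otherwise $\sum_i\mathbb P(Z^{(i)}\ge z-\varepsilon)\ge1/2$, and so $\sum_i\mathbb P(Z^{(i)}>z+\varepsilon)\ge1/5$ for large $l$. By independence, $\mathbb P(Z>z+\varepsilon)\ge1-e^{-1/5}$. □

**Completion of the proof of Theorem 2.1.** Fix $\gamma\in(0,D/4)$, and take $M$ from Proposition 3.1. For $N=M^k$, put

$$h=N^{D/2-\gamma},\qquad r=N^{-D/2+2\gamma}.$$

Apply Lemma 3.1 to $Y=\mathbf 1_{G_r}$. By Lemma 4.2(i), we may take $qh=cN^\gamma$. Proposition 3.1 and the Borel–Cantelli lemma show that, almost surely for all large $k$, some sheltered index $j$ has $x_j\in G_r$.

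Use Lemma 4.1(i) and (iii) with $F=X^N([0,N]\setminus(j,j+1))-X^N(j)$. Undoing the scaling, we obtain a time $t^*$ such that $y=B(t^*)$ satisfies

$$\mu_A(y)\le\rho:=N^{-(1+D)/2+2\gamma},\qquad \mathrm{dist}(y,\mathrm{Min}\,A)\ge\tfrac14N^{-1/2},\qquad\mathrm{dist}(t^*,S(B))\ge\tfrac1{10N}.$$

In particular, $\delta_A(N^{-1/2}/4)\le\rho$.

Next put $g=B-2\rho\chi e$, where $\chi:[0,1]\to[0,1]$ is continuous and $\chi(t^*)=1$. For $s$ outside the support of $\chi$,

$$\varphi(g(s)-g(t^*))\ge-\mu_A(y)+2\rho>0.$$

By the domination property, $S(g)$ meets the support of $\chi$. Shrinking this support to $t^*$ gives

$$\omega_{\rm Min}(2\rho)\ge\tfrac14N^{-1/2}-2\rho,\qquad\omega_S(2\rho)\ge\tfrac1{10N}.$$

Here $\rho=o(N^{-1/2})$, and consecutive values of $N$ have a fixed ratio. Using monotonicity, and letting $\gamma\to0$ along a sequence, we obtain the remaining bounds in (i)–(iii).

For (iv), fix $\beta\in(1/(1+D),1)$. Choose $\gamma\in(0,D/4)$ with $\beta(1+D)/2-1/2-3\gamma>0$, and take the corresponding $M$. Given a power of two $n$, let $N$ be the least power of $M$ with $N\ge n^\beta$. Put $l=n/N$ and $h=N^{D/2-\gamma}$. Apply Lemma 3.1 to $Y=\mathbf 1_{G'_l}$. By Lemma 4.2(ii),

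$$qh\ge cN^{D/2-\gamma}(n/N)^{-1/2-3\gamma}\ge c\,n^{\beta(1+D)/2-1/2-3\gamma}.$$

Thus, almost surely for all large powers of two $n$, some sheltered $j$ has $x_j\in G'_l$.

Apply Lemma 4.1 to the rescaled and translated copies of $A$ and $A_n$, with $\Theta=[0,1]$ and $\Theta=\Theta_l$ respectively. One of them has a minimal point within $13\sigma$ of $y_0$. The other has none at distance less than $46\sigma$. Hence

$$d_H(\mathrm{Min}\,A_n,\mathrm{Min}\,A)\ge\tfrac14N^{-1/2}\ge c\,n^{-\beta/2}.$$

Letting $\beta$ decrease to $1/(1+D)$ along a sequence completes the proof. □

The perturbations $g$ above create minimal points and solutions far from the original ones. So the exponents in (ii) and (iii) cannot be improved even for upper Hölder continuity, and even if only continuous perturbations of the objective are allowed.

## 5 Multiobjective optimization problems

**Corollary 5.1** *Let $\mathcal K$ be as in Theorem 2.1. Let $f_0:[0,1]\to\mathbb R^m$ be Lipschitz, and let $\Sigma$ be an invertible matrix. Then conclusions (i)–(iv) of Theorem 2.1 hold almost surely for $f=f_0+\Sigma B$, its range and its grid values, with $D$ computed from the cone $\Sigma^{-1}\mathcal K$.*

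**Proof.** A linear change of coordinates reduces the claim to $\Sigma=I$. The conclusions are invariant under translations. By the Cameron–Martin theorem, the law of $f_0-f_0(0)+B$ is equivalent to Wiener measure. □

**Example 5.1** Let $\mathcal K=\mathbb R^2_+$, and let the two Brownian criteria have correlation $\varrho\in(-1,1)$. The cone $\Sigma^{-1}\mathcal K$ has opening $\theta=\arccos(-\varrho)$, so $\alpha=\pi/(2\pi-\theta)$. The Hölder exponent of the minimal point set is

$$\frac1{1+D}=\frac{2\pi-\theta}{4\pi-3\theta}.$$

It increases from $1/2$ to $1$ as the criteria pass from complete conflict to complete agreement. For independent criteria it equals $3/5$. The grid error is then $n^{-3/10+o(1)}$ along powers of two, compared with order $n^{-1/2}$ for a single criterion.

**Example 5.2** Since $D<2$, the Hölder exponent of the minimal point set exceeds $1/3$ for every $m\ge2$ and every cone in Theorem 2.1. Let $m\ge3$, and let $\mathcal K$ shrink to a ray. Points of $S^{m-1}$ have zero capacity, so $\lambda_1\to0$ and $D\to2$. Thus $1/3$ cannot be replaced by a larger constant valid for all cones. By Theorem 2.1(iii), the same is true of the exponent $2/3$ in Theorem 2.2.
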